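# Identifiability of Linear ODE Systems from Every Nonzero Initial Condition: The Maximal Number of Unknown Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of ordinary differential equation (ODE) systems is unconditionally identifiable if every nonzero trajectory determines the member that generated it. For real, homogeneous, fully observed linear systems of dimension $d\ge2$, this property is known to fail when the system matrix is unrestricted. We ask how many parameters can be left unknown without losing it.

We give the exact answer in every dimension. For arbitrary continuously parametrized families it is $d$ when $d$ is odd and $2d$ when $d$ is even. For affine spaces of matrices it is $2d-3$ when $d\ge4$ is even, and $d$ otherwise. For even $d\ge4$, every affine family that attains $2d-3$ carries a symplectic form, and its trajectories sweep out symplectic area at a nonnegative rate that depends on the state but not on the parameters.

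We then consider noise. For large $d$, there are affine families with any fixed fraction, less than one, of the maximal number of parameters whose condition number is bounded independently of $d$ and of the initial condition. The bound depends on that fraction, the observation time and a bound on the norm of the matrices. For convex families of norm-bounded matrices, no such bound is possible with $2d-o(d)$ parameters.

## 1. Background and Introduction

Many experiments produce one time course whose starting point the investigator cannot choose. A basic model for such data is
$$D\mathbf x(t)=A\mathbf x(t),\qquad \mathbf x(0)=\mathbf x_0\in\mathbb R^d,\qquad t\in[0,T]. \tag{1}$$
Here $D=\mathrm d/\mathrm dt$, all coordinates of $\mathbf x(t)$ are observed, and $A$ is an unknown element of $M_{d\times d}$, the space of real $d\times d$ matrices. We write $\mathbf x(t|A,\mathbf x_0)=e^{tA}\mathbf x_0$. A prime denotes transposition without conjugation, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm.

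Stanhope, Rubin and Swigon [14] showed that a trajectory determines $A$ among all matrices exactly when it lies in no proper invariant subspace. They also introduced the following guarantee, which does not depend on the initial condition.

**Definition 1.1 (unconditional identifiability).** A set $\mathcal S\subseteq M_{d\times d}$ is *unconditionally identifiable* (UI) if $\mathbf x(\cdot|A,\mathbf x_0)\ne\mathbf x(\cdot|B,\mathbf x_0)$ for all distinct $A,B\in\mathcal S$ and all $\mathbf x_0\neq0$.

Qiu, Xu, Soltanalizadeh and Wu [12, Section S1] argued that this notion is too demanding for unconstrained estimation. Apart from the trivial case $d=1$, they excluded open sets in odd dimensions and sets of full measure in even dimensions. In a separate part of their paper [12, Section S6], they showed how prior information can restore identifiability at *one given* pair $(A,\mathbf x_0)$. We use their classes of prior information.

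**Definition 1.2 (priors).** A *prior* is a nonempty set $\mathcal S\subseteq M_{d\times d}$ known to contain $A$. It is *linear*, *affine* or *convex* if $\mathcal S$ is a linear subspace, an affine subspace or a convex set. It is *entrywise* if it fixes some entries and leaves the others free. The *number of unknown parameters*, $\dim\mathcal S$, is the largest $k$ for which there is a continuous injection $\mathbb R^k\to\mathcal S$. For convex sets this is the usual dimension.

Taken together, these two parts of [12] raise a question: **what is the least prior information that makes System (1) identifiable from every nonzero initial condition?**

The negative results above concern sets with $d^2$ parameters and do not locate the threshold. Later work treats discrete observations [16], sparse random systems [6], the systems compatible with a given experiment [15], and identification from almost every input [5]. These studies consider a given or generic experiment. We have not found the question above in the literature.

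In this study, we first determine the largest dimension of a UI prior in each class of Definition 1.2 (Theorem 2.2). The main case is the affine one. A trajectory that starts at a real eigenvector reveals only $d$ numbers, so one might expect the answer $d$. In even dimensions $d\ge 4$, however, affine constraints can exclude real eigenvectors altogether, and the answer is $2d-3$.

Secondly, we show that the mechanism behind this number is forced. For even $d\ge4$, every affine UI prior of dimension $2d-3$ obeys an area law for a symplectic form that is unique up to scale (Theorem 2.4).

In addition, we study practical identifiability in high dimensions. On norm-bounded sets of matrices, giving up an arbitrarily small fraction of the parameters allows a condition number that is bounded uniformly in $d$ and $\mathbf x_0$ (Theorem 3.1). For convex priors in large even dimensions, a positive fraction must be given up (Theorem 3.2).

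The closest algebraic work is de Seguins Pazzis's classification of the largest affine spaces of invertible matrices [8]. From it we borrow two ideas: adding skew-symmetric matrices to a fixed quadratic form, and deducing from a missing eigenvalue that a matrix space acts intransitively. The recovery of an alternating form from a kernel vector of degree one follows the theory of matrix spaces of bounded rank [4, 10]. Those works constrain each matrix separately, whereas the UI property constrains pairs of matrices.

## 2. Unconditional Identifiability with Prior Information

In this section trajectories are observed without error. We write an affine prior as $A_0+V$, where $V$ is a linear subspace of $M_{d\times d}$.

### 2.1 Shared Eigenpairs

An *eigenpair* of $A$ is a pair $(\lambda,v)\in\mathbb C\times(\mathbb C^d\setminus\{0\})$ with $Av=\lambda v$. If $\lambda$ is not real, then $\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)$ is a two-dimensional invariant subspace, which we call an *eigenplane*. A real matrix annihilates $v$ if and only if it annihilates this plane.

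The next lemma is the Hautus test [11] applied to the pair $(A,A-B)$.

**Lemma 2.1.** *A prior is UI if and only if no two distinct members share an eigenpair. In particular, $A_0+V$ is UI if and only if $C\mapsto Cv$ is injective on $V$ for every eigenvector $v$ of every member.*

*Proof.* If $A$ and $B$ have the same trajectory from $\mathbf x_0\ne0$, differentiation gives $A^j\mathbf x_0=B^j\mathbf x_0$ for all $j$. The complex span of these vectors is $A$-invariant, so it contains an eigenvector, and $A=B$ on this span. Conversely, a shared eigenpair gives $e^{tA}v=e^{tB}v$, and one of $\operatorname{Re}v,\operatorname{Im}v$ is a nonzero initial condition. ∎

### 2.2 The Maximal Number of Unknown Parameters

If $d$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its Radon–Hurwitz number is $\rho(d)=8a+2^b$.

**Theorem 2.2.** *The largest dimension of a UI prior in $M_{d\times d}$ is as follows.*

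| | Class of priors | $d$ odd | $d=2$ | $d\ge4$ even |
|---|---|---|---|---|
| (a) | arbitrary, or convex | $d$ | $4$ | $2d$ |
| (b) | affine | $d$ | $2$ | $2d-3$ |
| (c) | entrywise | $d$ | $2$ | $d$ |
| (d) | linear | $1$ | $2$ | $\rho(d)$ |

*Moreover, if $A_0+V$ is UI and $V$ contains a matrix of rank one, then $\dim V\le d$.*

*Proof.* See Section S1, Supplementary Text. The lower bound $2d-3$ is Proposition 2.3 below. ∎

For $d=100$ the four values are $200,197,100,4$. For $d=101$ they are $101,101,101,1$. Part (d) is a direct consequence of Adams's theorem and is included for comparison.

**Remark.** On an affine UI prior the parameters can be found by linear least squares. Let $C_1,\dots,C_k$ be a basis of $V$, and let $\mathbf x$ be a nonzero trajectory of $A=A_0+\sum_j\theta_jC_j$. Then
$$\sum_j\theta_j\int_0^T(C_i\mathbf x)'C_j\mathbf x\,\mathrm dt=\int_0^T(C_i\mathbf x)'(D\mathbf x-A_0\mathbf x)\,\mathrm dt,\qquad i=1,\dots,k.$$
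The Gram matrix on the left is invertible. Otherwise $C\mathbf x(t)\equiv0$ for some nonzero $C\in V$, and $A+C$ would generate the same trajectory.

### 2.3 An Affine Prior with $2d-3$ Parameters

Let $d=2n\ge4$, and write $x=(q,p)$ with $q,p\in\mathbb R^n$. Define
$$J=\begin{pmatrix}0&I_n\\-I_n&0\end{pmatrix},\qquad Hx=\begin{pmatrix}q_1\\p_n\end{pmatrix}.$$
Let $A_0$ be the signed permutation matrix of the system
$$Dq_i=q_{i+1}\ \ (i<n),\qquad Dq_n=-p_n,\qquad Dp_i=p_{i-1}\ \ (i>1),\qquad Dp_1=q_1.$$
For $G\in M_{d\times2}$, put
$$A(G)=A_0+J^{-1}(GH-H'G'). \tag{2}$$

We need two identities. First, all cross terms in $x'JA_0x=q'Dp-p'Dq$ cancel, and $GH-H'G'$ is skew-symmetric. Hence
$$x'JA(G)x=q_1^2+p_n^2=(Hx)'(Hx),\qquad x\in\mathbb C^d. \tag{3}$$
Second, the range of $J^{-1}H'$ is spanned by the directions $q_n$ and $p_1$. Therefore, for $v=(q,p)\in\mathbb C^d$, $\lambda\in\mathbb C$ and $r=(A(G)-\lambda)v-J^{-1}GHv$, we have
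$$q_{i+1}=\lambda q_i+r_{i}\ \ (i<n),\qquad p_{i-1}=\lambda p_i+r_{n+i}\ \ (i>1). \tag{4}$$

**Proposition 2.3.** *For even $d\ge4$, the set $\{A(G):G\in M_{d\times2}\}$ is an affine UI prior of dimension $2d-3$.*

*Proof.* The matrices $K=GH-H'G'$ are exactly the skew-symmetric forms that vanish on $\ker H\times\ker H$. They form a space of dimension $\binom d2-\binom{d-2}2=2d-3$.

Let $(\lambda,v)$ be an eigenpair of a member. If $Hv=0$, then $r=0$, and (4) gives $v=0$. Thus $Hv\neq0$. By (3),
$$(Hv)'(Hv)=\lambda v'Jv=0,$$
so $Hv$ is a nonzero multiple of $(1,\pm\mathrm i)'$. It follows that $H$ maps $L=\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)$ onto $\mathbb R^2$, and $\mathbb R^d=L\oplus\ker H$.

Suppose that one of the matrices $K$ annihilates $v$. By skew-symmetry, $x'Ky=0$ whenever $x$ or $y$ lies in $L$. The same holds when both lie in $\ker H$. Hence $K=0$, and Lemma 2.1 applies. ∎

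### 2.4 Structure of the Largest Affine Priors

The quantity $\frac12\mathbf x'JD\mathbf x$ is the rate at which the radius vector sweeps out symplectic area. Equation (3) says that this rate is a known, nonnegative function of the state. The next theorem shows that every optimal affine prior has this property, although its hypotheses mention no such structure.

**Theorem 2.4 (area law).** *Let $d\ge4$ be even, and let $\mathcal S$ be an affine UI prior of dimension $2d-3$. There are an invertible skew-symmetric matrix $J$ and a nonzero symmetric positive semidefinite matrix $P$ such that*
$$x'JAx=x'Px\qquad\text{for all }A\in\mathcal S,\ x\in\mathbb R^d.$$
*The pair $(J,P)$ is unique up to a common positive factor.*

*Proof.* See Section S2, Supplementary Text. ∎

### 2.5 Two 4-Dimensional Examples

**Example 1.** For $d=4$, the prior (2) consists of the matrices
$$\begin{pmatrix}\theta_2&1&0&-\theta_5\\ \theta_3&\theta_4&\theta_5&-1\\ 1&\theta_1&\theta_2&\theta_3\\ -\theta_1&0&1&\theta_4\end{pmatrix},\qquad\theta\in\mathbb R^5.$$
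Every nonzero trajectory of this system of four equations determines all five parameters, whatever their values. Here $P=\operatorname{diag}(1,0,0,1)$.

**Example 2.** The largest affine priors need not be similar to one another. With the same $J$ and $d=4$, let
$$\mathcal S=\{J^{-1}(I+K):K'=-K,\ \operatorname{tr}(J^{-1}K)=0\}.$$
This prior has dimension five, and $P=I$ has rank four.

To see that it is UI, note that an eigenpair satisfies $|v|^2+\bar v'Kv=\lambda\bar v'Jv$. The left side has positive real part, so $\bar v'Jv\ne0$. Thus $L=\operatorname{span}(\operatorname{Re}v,\operatorname{Im}v)$ is a plane on which $J$ is nondegenerate. A skew-symmetric form $\tilde K$ that annihilates $L$ equals $cJ$ on the $J$-orthogonal complementary plane, for some $c\in\mathbb R$. Then $\operatorname{tr}(J^{-1}\tilde K)=2c$, so the trace condition forces $\tilde K=0$.

## 3. Practical Identifiability for High-dimensional Systems

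Uniqueness alone says little about noisy data. Qiu and colleagues [12, Section 3.2] showed that their initial condition-based identifiability score tends to zero with $d$ for a large class of symmetric random systems. We now ask how many parameters a prior can leave unknown if the conditioning must not deteriorate with $d$.

**Definition 3.1.** For $R,T>0$, the *unconditional condition number* of a prior is
$$\mathrm{UCN}_{R,T}(\mathcal S)=\sup\frac{\|A-B\|\,|\mathbf x_0|}{\|\mathbf x(\cdot|A,\mathbf x_0)-\mathbf x(\cdot|B,\mathbf x_0)\|_{L^2[0,T]}}\in[0,\infty].$$
The supremum is over $\mathbf x_0\ne0$ and distinct $A,B\in\mathcal S$ of norm at most $R$.

### 3.1 Nearly Maximal Priors with Dimension-free Conditioning

**Theorem 3.1.** *Let $0<\varepsilon<1$. There are $d_0$ and affine UI priors $\mathcal S_d\subset M_{d\times d}$, $d\ge d_0$, each containing a matrix of norm one, with the following properties.*

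1. *We have $\dim\mathcal S_d\ge(2-\varepsilon)d$ for even $d$, and $\dim\mathcal S_d\ge(1-\varepsilon)d$ for odd $d$.*
2. *For all $R,T>0$ there is $M=M(\varepsilon,R,T)<\infty$ such that*
$$\|A-B\|\,|\mathbf x_0|\le M\,\|\mathbf x(\cdot|A,\mathbf x_0)-\mathbf x(\cdot|B,\tilde{\mathbf x}_0)\|_{L^2[0,T]} \tag{5}$$
*for all $d\ge d_0$, all $A,B\in\mathcal S_d$ of norm at most $R$, and all $\mathbf x_0,\tilde{\mathbf x}_0\in\mathbb R^d$. In particular, $\mathrm{UCN}_{R,T}(\mathcal S_d)\le M$.*

*Proof.* See Section S3, Supplementary Text. ∎

Suppose that the true and the fitted trajectory both lie within $L^2$ distance $\delta$ of the data, and that both matrices belong to $\mathcal S_d$ and have norm at most $R$. Then (5) gives
$$\|\hat A-A\|\le 2M\delta/|\mathbf x_0|.$$
The initial condition need not be known, and it may lie in a proper invariant subspace of $A$.

### 3.2 A Positive Fraction Must Be Lost in Even Dimensions

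**Theorem 3.2.** *For all $M,R,T>0$ there are $\varepsilon>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $\mathcal S\subseteq M_{d\times d}$ be a convex prior that contains a matrix of norm less than $R$. If $\mathrm{UCN}_{R,T}(\mathcal S)\le M$, then $\dim\mathcal S\le(2-\varepsilon)d$.*

*Proof.* See Section S4, Supplementary Text. ∎

In particular, consider convex or affine priors that attain the maxima of Theorem 2.2 in even dimensions and contain a matrix of norm less than $R$. Their condition numbers $\mathrm{UCN}_{R,T}$ tend to infinity with $d$.

## 4. Conclusions

Unconditional identifiability is attainable with prior information, and Theorem 2.2 gives its exact cost. The cost depends on the parity of $d$ and on the form of the information. Fixing individual entries leaves room for at most $d$ unknown parameters. In even dimensions $d\ge4$, relations between entries leave room for $2d-3$, and every affine prior that achieves this obeys a symplectic area law. On norm-bounded sets, almost as many parameters can be recovered with dimension-free stability.

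Three questions remain open. Theorem 2.4 is a necessary condition, and we have not classified the largest affine priors up to similarity. The constants $M$ in Theorem 3.1 and $\varepsilon$ in Theorem 3.2 come from compactness arguments and are not explicit. Finally, for odd $d$ we do not know whether an affine UI prior with $d-o(d)$ parameters can have dimension-free conditioning.

# Supplementary Text

## S1. Counting the Unknown Parameters

We begin with the lemma that accounts for the number three in $2d-3$. For a subspace $L\subseteq\mathbb R^d$, we identify the dual of $\operatorname{Hom}(L,\mathbb R^d)$ with $\mathbb R^d\otimes L$, so that $y\otimes x$ is the functional $F\mapsto y'Fx$.

**Lemma S1.** *Suppose that no member of $A_0+V$ has a real eigenvalue, and let $L$ be an eigenplane of $A_0$.*

1. *For every real $x\neq0$ there is $y_x\in\mathbb R^d$ such that*
$$y_x'Cx=0\ \ (C\in V),\qquad y_x'x=0,\qquad y_x'A_0x\ne0. \tag{S.1}$$
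2. *If $x_1,x_2,x_3\in L$ are pairwise linearly independent, then the three functionals $y_{x_i}\otimes x_i$ are linearly independent.*
3. *If $A_0+V$ is UI, then $\dim V\le2d-3$.*

*Proof.* If $A_0x=-Cx+\lambda x$ with $C\in V$ and $\lambda\in\mathbb R$, then $A_0+C$ has a real eigenvalue. Hence $A_0x\notin Vx+\mathbb Rx$, which proves part 1.

Let $x\in L$ be nonzero. Since $A_0x\in L$, the restriction of $y_x'$ to $L$ is nonzero, and its kernel is $\mathbb Rx$. Thus $y_x\otimes x$ vanishes at $F\in\operatorname{Hom}(L,L)$ exactly when $x$ is an eigenvector of $F$. An endomorphism of a plane with three distinct eigenlines is scalar. The three functionals in part 2 therefore have a common kernel of codimension three in $\operatorname{Hom}(L,L)$, so they are independent.

If the prior is UI, restriction to $L$ is injective on $V$ by Lemma 2.1. Its image lies in the $2d$-dimensional space $\operatorname{Hom}(L,\mathbb R^d)$ and is annihilated by three independent functionals. This proves part 3. ∎

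*Proof of Theorem 2.2.*

**An entrywise prior with $d$ parameters.** We use the classical observer canonical form
$$Dx_i=x_{i+1}+\theta_ix_1\quad(1\le i\le d),\qquad x_{d+1}:=0.$$
If $Av=\lambda v$ and $v_1=0$, these equations give $v=0$. Hence every eigenvector has $v_1\neq0$, and $\theta\mapsto v_1\theta$ is injective. By Lemma 2.1 this prior is UI. It gives the lower bound $d$ in (a), (b) and (c).

**Part (a), upper bound.** Let $\mathcal S$ be UI, and let $\phi:\mathbb R^k\to\mathcal S$ be a continuous injection. Choose $\theta_0$ at which $\phi(\theta_0)$ has the largest number of distinct eigenvalues. Take small disjoint discs centered at these eigenvalues.

By continuity of the spectrum and the choice of $\theta_0$, each disc contains exactly one distinct eigenvalue of $\phi(\theta)$ for $\theta$ near $\theta_0$. This eigenvalue is continuous in $\theta$. If the center of the disc is real, the eigenvalue is real, because the spectrum is invariant under conjugation. Choose one such branch $\lambda(\theta)$, and choose it real if $d$ is odd.

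Next pass to the nonempty open subset on which $\phi(\theta)-\lambda(\theta)$ has its largest rank. Its kernel varies continuously there. On a smaller open set we can therefore choose a continuous eigenvector $v(\theta)$, real if $d$ is odd.

By Lemma 2.1, the map $\theta\mapsto(\lambda(\theta),[v(\theta)])$ is a continuous injection. It takes values in $\mathbb C\times\mathbb{CP}^{d-1}$, and in $\mathbb R\times\mathbb{RP}^{d-1}$ if $d$ is odd. Invariance of domain gives $k\le2d$, and $k\le d$ if $d$ is odd.

**Part (a), lower bound for even $d$.** Let $A_0$ have $d$ distinct nonreal eigenvalues. Then $\mathbb R^d$ is the direct sum of its eigenplanes, so some $H\in M_{2\times d}$ maps each of them onto $\mathbb R^2$.

For small $\delta>0$, every member of the convex set
$$\{A_0+GH:G\in M_{d\times2},\ \|G\|<\delta\}$$
has distinct nonreal eigenvalues, and $H$ still maps each of its eigenplanes onto $\mathbb R^2$. Two members that share an eigenpair agree on such a plane, so they have the same $G$. This set is UI and has dimension $2d$.

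**Part (b).** Let $A_0+V$ be UI. If a member has a real eigenvalue, with real eigenvector $x$, then $C\mapsto Cx$ embeds $V$ in $\mathbb R^d$. This always happens for odd $d$. Otherwise Lemma S1 gives $\dim V\le2d-3$. For even $d$ the upper bound is therefore $\max(d,2d-3)$. It is attained by the observer form when $d=2$, and by Proposition 2.3 when $d\ge4$.

**Part (c) and the rank-one statement.** Let $A_0+V$ be UI, with $0\neq ab'\in V$. Suppose that no member has a real eigenvalue. Then, for all real $\lambda$ and $h$,
$$0\ne\det(\lambda-A_0-hab')=\det(\lambda-A_0)\bigl(1-h\,b'(\lambda-A_0)^{-1}a\bigr).$$
This forces $b'(\lambda-A_0)^{-1}a=0$ for all real $\lambda$. Expanding at infinity gives $b'A_0^ja=0$ for all $j\ge0$. The trajectory $e^{tA_0}a$ is then shared by $A_0$ and $A_0+ab'$, a contradiction.

Thus some member has a real eigenvalue, and $\dim V\le d$ as in (b). For an entrywise prior with at least one free entry, $V$ contains a matrix of rank one.

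**Part (d).** In a linear prior, a nonzero singular member shares an eigenpair with the zero matrix. Conversely, if all nonzero members are invertible, the prior is UI by Lemma 2.1. The largest dimension of a subspace of $M_{d\times d}$ whose nonzero members are all invertible is $\rho(d)$ [1, 2]. ∎

## S2. The Area Law

*Proof of Theorem 2.4.* Write $\mathcal S=A_0+V$. Since $\dim V=2d-3>d$, no member has a real eigenvalue, and Lemma S1 applies. Choose a basis $C_1,\dots,C_{2d-3}$ of $V$, and put
$$\Phi(x)=(C_1x|\cdots|C_{2d-3}x).$$
By (S.1), all $d\times d$ minors of $\Phi$ vanish on $\mathbb R^d$, so they vanish identically. Call $x\in\mathbb C^d$ *regular* if $\Phi(x)$ has rank $d-1$.

**Step 1: the left kernel of $\Phi$ on an eigenplane.** Let $x_1,x_2$ be a basis of an eigenplane $L$ of $A_0$. Put $x_3=x_1+x_2$, $x_4=x_1-x_2$ and $y_i=y_{x_i}$. The vectors $y_1,y_2$ are independent, because their restrictions to $L$ are nonzero and have different kernels.

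Restriction to $L$ is injective on $V$, so the annihilator $Z\subset\mathbb R^d\otimes L$ of $V|_L$ has dimension three. It contains the four tensors $y_i\otimes x_i$, any three of which are independent. Hence
$$y_4\otimes x_4=\sum_{i=1}^3c_i\,y_i\otimes x_i,\qquad c_1c_2c_3\neq0.$$
Apply to the second factor a linear form on $L$ with kernel $\mathbb Rx_4$. This gives a linear relation among $y_1,y_2,y_3$ in which every coefficient is nonzero. After rescaling $y_1$ and $y_2$, we may assume $y_3=y_1+y_2$. Then
$$Z=\operatorname{span}\{y_1\otimes x_1,\ y_2\otimes x_2,\ y_1\otimes x_2+y_2\otimes x_1\}.$$

Let $x=ax_1+bx_2$ with $(a,b)\in\mathbb C^2\setminus\{0\}$. A vector $y\in\mathbb C^d$ satisfies $y'\Phi(x)=0$ exactly when $y\otimes x$ lies in the complexification of $Z$. By the description of $Z$,
$$y'\Phi(ax_1+bx_2)=0\iff y\in\mathbb C\,(ay_1+by_2). \tag{S.2}$$
In particular, every nonzero point of the complexification $L_{\mathbb C}$ is regular.

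**Step 2: the kernel vector is linear.** By Step 1, the left kernel of $\Phi$ over the field of real rational functions is one-dimensional. For any $d-1$ columns of $\Phi$, the vector of signed maximal minors lies in this kernel. Divide a nonzero such vector by the greatest common divisor of its entries. We obtain a generator $y(x)$ whose entries are homogeneous real polynomials of a common degree $e$, with no common factor.

By unique factorization, every polynomial vector in the kernel is a polynomial multiple of $y(x)$. At a regular point, some vector of signed minors is nonzero. Thus $y(x)\ne0$ at every regular point, real or complex.

By (S.2), we have $y(ax_1+bx_2)=\alpha y_1+\beta y_2$, where $\alpha,\beta$ are forms of degree $e$ in $(a,b)$ that satisfy $b\alpha=a\beta$. Hence $(\alpha,\beta)=g\cdot(a,b)$ for a form $g$ of degree $e-1$. This form has no zero in $\mathbb C^2\setminus\{0\}$, so it is constant and $e=1$. We can therefore write $y(x)'=x'J$ with a real matrix $J\neq0$, and
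$$x'JCx=0\qquad(C\in V,\ x\in\mathbb R^d).$$

**Step 3: skew-symmetry and sign.** The nonregular points define a subvariety of $\mathbb{CP}^{d-1}$ that misses the projective line defined by $L_{\mathbb C}$. Every projective hypersurface meets every line, so this subvariety has codimension at least two. The real nonregular points therefore form a real algebraic set of dimension at most $d-2$. Its complement in $\mathbb R^d$ is dense and connected.

At a real regular point, the vector $y_x$ in (S.1) is a nonzero multiple of $y(x)$. Hence $x'Jx=0$ and $x'JA_0x\ne0$ there. By density, $J$ is skew-symmetric. By connectedness, $x'JA_0x$ has a constant sign on the real regular points.

Replacing $J$ by $-J$ if necessary, we obtain a nonzero positive semidefinite $P$ with $x'JAx=x'Px$ for all $A\in\mathcal S$. Equivalently,
$$JA-A'J=2P\qquad(A\in\mathcal S). \tag{S.3}$$

**Step 4: invertibility.** If $Jx=0$, then $x'Px=0$, and so $Px=0$. Equation (S.3) gives $JAx=0$. Thus $\ker J$ is invariant under every member of $\mathcal S$.

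Suppose that $d_1=\dim\ker J>0$. Since $\mathcal S$ is UI, distinct members have distinct restrictions to $\ker J$. These restrictions form an affine UI prior of dimension $2d-3$ without real eigenvalues. Lemma S1 gives $2d-3\le2d_1-3$, which contradicts $J\neq0$.

**Step 5: uniqueness.** If $(\tilde J,\tilde P)$ is another such pair, then $x'\tilde J\Phi(x)=0$ for all $x$. Hence $x'\tilde J$ is proportional to $x'J$ at every real regular point, and by density at every real point. It follows that $\tilde J=cJ$ and $\tilde P=cP$ for a real $c$. Both $P$ and $\tilde P$ are nonzero and positive semidefinite, so $c>0$. ∎

## S3. Construction of Well-conditioned Priors

We need two lemmas. The first is a sequential form of the Hautus test for bounded operators; see [13] for the infinite-dimensional test.

**Lemma S2.** *Let $A_\nu\ne B_\nu\in M_{d_\nu\times d_\nu}$ have uniformly bounded norms, and put $C_\nu=(A_\nu-B_\nu)/\|A_\nu-B_\nu\|$. Suppose that there are unit vectors $x_\nu$ and vectors $\tilde x_\nu$ such that*
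$$z_\nu(t)=\frac{e^{tA_\nu}x_\nu-e^{tB_\nu}\tilde x_\nu}{\|A_\nu-B_\nu\|}$$
*tends to zero in $L^2[0,T]$. Then there are $\lambda\in\mathbb C$ and, along a subsequence, complex unit vectors $v_\nu$ such that $|(A_\nu-\lambda)v_\nu|\to0$ and $|C_\nu v_\nu|\to0$.*

*Proof.* We have $Dz_\nu=B_\nu z_\nu+C_\nu e^{tA_\nu}x_\nu$, so $Dz_\nu$ is bounded in $L^2$. The inequality
$$|z(t)|^2\le T^{-1}\|z\|_{L^2}^2+2\|z\|_{L^2}\|Dz\|_{L^2}$$
shows that $z_\nu\to0$ uniformly. Integrating the differential equation gives
$$\int_0^tC_\nu e^{uA_\nu}x_\nu\,\mathrm du\to0\qquad(0\le t\le T). \tag{S.4}$$

Let $X$ be the Banach space of bounded sequences $(v_\nu)$, $v_\nu\in\mathbb C^{d_\nu}$, modulo null sequences. Its norm is $\limsup|v_\nu|$. The sequences $(A_\nu)$ and $(C_\nu)$ define bounded operators $A$ and $C$ on $X$, and $(x_\nu)$ defines a unit vector $x$. Equation (S.4) says that
$$\sum_{j\ge0}\frac{t^{j+1}}{(j+1)!}\,CA^jx=0\qquad(0\le t\le T).$$
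Hence $CA^jx=0$ for all $j$.

The closed span $Y$ of the vectors $A^jx$ is nonzero, invariant under $A$, and annihilated by $C$. A boundary point $\lambda$ of the spectrum of $A|_Y$ is an approximate eigenvalue. So for each $\eta>0$, the space $Y$ contains a unit vector $(v_\nu)$ such that, for infinitely many $\nu$,
$$|v_\nu|>\tfrac12,\qquad|(A_\nu-\lambda)v_\nu|<\eta,\qquad|C_\nu v_\nu|<\eta.$$
Take $\eta=1,\frac12,\frac13,\dots$, select increasing indices, and normalize. ∎

The second lemma is a standard net argument.

**Lemma S3.** *For $0<\delta<1$ there is $m_0$ with the following property. Let $j\in\{1,2\}$, $s\ge j$ and $N\ge m_0s$. Then there is a subspace $\mathcal G\subseteq M_{N\times s}$ of dimension $k=\lfloor(1-\delta)jN\rfloor$ such that*
$$\|GU\|_F\ge\frac{\delta}{64}\|G\|$$
*for all $G\in\mathcal G$ and all $U\in M_{s\times j}$ with orthonormal columns. Here $\|\cdot\|_F$ is the Frobenius norm.*

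*Proof.* We use the following bounds for an $a\times b$ matrix with independent standard normal entries [7, Theorem II.13]. Its norm exceeds $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$. If $a\ge b$, its smallest singular value is less than $\sqrt a-\sqrt b-u$ with probability at most $e^{-u^2/2}$.

Let $G(\theta)=\sum_{i=1}^k\theta_iG_i$, where the $G_i$ are independent $N\times s$ standard Gaussian matrices. For a fixed unit vector $w$, the map $\theta\mapsto G(\theta)w$ is an $N\times k$ standard Gaussian matrix. Its norm is at most $4\sqrt N$, except with probability $e^{-N/2}$. Using a $\frac12$-net of the unit sphere with at most $5^s$ points, we obtain
$$\|G(\theta)\|\le8\sqrt N\,|\theta|\qquad\text{for all }\theta, \tag{S.5}$$
except with probability $5^se^{-N/2}$.

For a fixed $U$, the map $\theta\mapsto G(\theta)U$ is a $jN\times k$ standard Gaussian matrix, and $\sqrt{jN}-\sqrt k\ge\delta\sqrt N/2$. Its smallest singular value is therefore at least $\delta\sqrt N/4$, except with probability $e^{-\delta^2N/32}$. The matrices $U$ have a $\delta/64$-net in the Frobenius norm with at most $(200/\delta)^{2s}$ points.

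If $m_0$ is large enough, then
$$5^se^{-N/2}+(200/\delta)^{2s}e^{-\delta^2N/32}<1.$$
So some realization satisfies (S.5) and the lower bound at every point of the net. For all $U$ and $\theta$, it satisfies
$$\|G(\theta)U\|_F\ge\Bigl(\frac\delta4-\frac{8\delta}{64}\Bigr)\sqrt N\,|\theta|\ge\frac\delta{64}\|G(\theta)\|.$$
In particular, $\theta\mapsto G(\theta)$ is injective. Its range is the required subspace. ∎

*Proof of Theorem 3.1.* Put $\delta=\varepsilon/8$, and fix an integer $m\ge\max(m_0+1,8/\varepsilon)$. Let $d\ge d_0:=2m$.

**The prior for even $d$.** Write $d/2$ as a sum of integers $n$ between $m$ and $2m$. Let $J,A_0,H$ be the direct sums of the corresponding matrices of Section 2.3. Then $\|A_0\|=1$, and $H$ selects $s$ coordinates, where $2\le s\le d/m$.

Apply Lemma S3 with $j=2$ and $N=d-s$, identifying $\mathbb R^N$ with $\ker H$. This gives a space $\mathcal G$ of $d\times s$ matrices with $HG=0$. Set
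$$\mathcal S_d=\{A_0+C(G):G\in\mathcal G\},\qquad C(G)=J^{-1}(GH-H'G').$$
Since $HG=0$, we have $|C(G)v|^2=|GHv|^2+|G'(I-H'H)v|^2$. Consequently
$$\|C(G)\|=\|G\|,\qquad|C(G)v|\ge|GHv|. \tag{S.6}$$
Moreover,
$$\dim\mathcal S_d\ge2(1-\delta)(1-1/m)d-1\ge(2-\varepsilon)d.$$
The identity $x'JAx=(Hx)'(Hx)$ holds for every member $A$, and (4) holds within each block, for the same reasons as in Section 2.3.

**The prior for odd $d$.** Let $A_0$ be a direct sum of upper shift matrices of sizes between $m$ and $2m$. Let $H$ select the first coordinate of each block, so that it has $s\le d/m$ rows. Apply Lemma S3 with $j=1$ and $N=d$, and set
$$\mathcal S_d=\{A_0+C(G):G\in\mathcal G\},\qquad C(G)=GH.$$
Again $\|A_0\|=1$ and (S.6) holds. The dimension is at least $(1-\delta)d-1\ge(1-\varepsilon)d$. The analogue of (4) is $v_{i+1}=\lambda v_i+r_i$ for consecutive indices in a block, with $r=(A-\lambda)v-GHv$.

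**Proof of (5).** Fix $R$ and $T$, and suppose that no constant $M$ works. Lemma S2 then gives $\lambda\in\mathbb C$, members $A_\nu=A_0+C(G_\nu)$ of $\mathcal S_{d_\nu}$ of norm at most $R$, matrices $\tilde G_\nu\in\mathcal G$ of norm one, and unit vectors $v_\nu$, such that
$$|(A_\nu-\lambda)v_\nu|\to0,\qquad|C(\tilde G_\nu)v_\nu|\to0.$$
We may assume that all $d_\nu$ have the same parity. Put $w_\nu=Hv_\nu$. By (S.6),
$$|\tilde G_\nu w_\nu|\to0. \tag{S.7}$$

Iterate (4), or its analogue, at most $2m$ times in each block, and sum the squares over the blocks. Since $\|G_\nu\|\le R+1$, this gives
$$1=|v_\nu|\le c(m,\lambda,R)\bigl(|w_\nu|+|(A_\nu-\lambda)v_\nu|\bigr).$$
Hence $\liminf|w_\nu|>0$.

In the odd case, apply Lemma S3 to the real and imaginary parts of $w_\nu$. We obtain $|\tilde G_\nu w_\nu|\ge(\delta/64)|w_\nu|$, which contradicts (S.7).

In the even case,
$$w_\nu'w_\nu=v_\nu'J(A_\nu-\lambda)v_\nu\to0.$$
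Thus the $s\times2$ matrix $W_\nu=\sqrt2\,(\operatorname{Re}w_\nu|\operatorname{Im}w_\nu)/|w_\nu|$ satisfies $W_\nu'W_\nu\to I_2$. It therefore differs by $o(1)$ from a matrix with orthonormal columns. Lemma S3 gives
$$\frac{\sqrt2\,|\tilde G_\nu w_\nu|}{|w_\nu|}=\|\tilde G_\nu W_\nu\|_F\ge\frac{\delta}{64}-o(1),$$
which again contradicts (S.7).

This proves (5). Since $R$ is arbitrary, each $\mathcal S_d$ is UI. ∎

## S4. The Obstruction to Dimension-free Conditioning

A large matrix of bounded norm has a subspace of approximate eigenvectors whose dimension is proportional to $d$. A well-conditioned prior defines a bilinear map without zero divisors on this subspace, and such maps are restricted by topology. The next two lemmas make these steps precise.

**Lemma S4.** *Let $A_\nu\in M_{d_\nu\times d_\nu}$ satisfy $\|A_\nu\|\le R$. There is $\lambda\in\mathbb C$, $|\lambda|\le R$, with the following property. For every $\eta>0$, the number $f_\nu$ of singular values of $A_\nu-\lambda$ that are at most $\eta$ satisfies $\limsup f_\nu/d_\nu>0$.*

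*Proof.* Consider the Banach algebra of sequences of complex $d_\nu\times d_\nu$ matrices that are bounded in operator norm. The sequences $(X_\nu)$ with $\|X_\nu\|_F^2/d_\nu\to0$ form a proper closed two-sided ideal. Let $\lambda$ be a point in the spectrum of the class of $(A_\nu)$ in the quotient algebra. Then $|\lambda|\le R$.

Suppose that $f_\nu/d_\nu\to0$ for some $\eta>0$. Raise to $\eta$ all singular values of $A_\nu-\lambda$ that are below $\eta$. This changes the sequence by an element of the ideal, and the new sequence has a bounded inverse. This contradicts the choice of $\lambda$. ∎

The following bound is known. It comes from Atiyah's method of $\gamma$-operations [3]; see also [9]. We recall its derivation.

**Lemma S5.** *Let $k,f\ge1$. Suppose that $\beta:\mathbb R^k\times\mathbb R^{2f}\to\mathbb R^n$ is bilinear, and that $\beta(a,b)\ne0$ whenever $a\ne0$ and $b\ne0$. Then $n-k\ge f-1-\log_2n$.*

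*Proof.* Let $\xi$ be the tautological line bundle over $\mathbb{RP}^{2f-1}$. The map $a\mapsto\beta(a,\cdot)$ embeds the trivial bundle $\mathbb R^k$ in $\operatorname{Hom}(\xi,\mathbb R^n)\cong n\xi$. Thus $n\xi\cong\mathbb R^k\oplus E$ for a bundle $E$ of rank $n-k$.

In complex K-theory, the class $\sigma=[\xi\otimes\mathbb C]-1$ has additive order $2^{f-1}$ and satisfies $\sigma^2=-2\sigma$ [1, Theorem 7.3]. We have $n\sigma=[E\otimes\mathbb C]-(n-k)$, so $\gamma_t(n\sigma)=(1+\sigma t)^n$ has degree at most $n-k$ in $t$ [3]. The vanishing of its coefficient of $t^{n-k+1}$ gives
$$2^{f-1}\ \Big|\ 2^{n-k}\binom n{n-k+1}.$$
By Kummer's theorem, the largest power of two dividing this binomial coefficient is at most $n$. The inequality follows. ∎

*Proof of Theorem 3.2.* Suppose that the theorem fails for some $M,R,T$. Then there are $d_\nu\to\infty$ and convex priors $\mathcal S_\nu$ that satisfy the hypotheses and have dimensions $k_\nu\ge(2-o(1))d_\nu$. Choose $A_\nu$ in the relative interior of $\mathcal S_\nu$ with $\|A_\nu\|<R$. Write the affine hull of $\mathcal S_\nu$ as $A_\nu+V_\nu$.

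Let $C\in V_\nu$ have norm one. Apply Definition 3.1 to $A_\nu$ and $A_\nu+hC$, and let $h\to0$. We obtain
$$|v|\le M\,\Bigl\|\int_0^te^{(t-u)A_\nu}Ce^{uA_\nu}v\,\mathrm du\Bigr\|_{L^2[0,T]}$$
for real $v$. Adding the squared inequalities for the real and imaginary parts extends this to complex $v$.

For $|\lambda|\le R$ and $u\ge0$,
$$|e^{uA_\nu}v-e^{u\lambda}v|\le ue^{Ru}|(A_\nu-\lambda)v|.$$
Hence there is $\eta=\eta(M,R,T)>0$ such that
$$|Cv|+|(A_\nu-\lambda)v|\ge2\eta|v| \tag{S.8}$$
for all $\nu$, all $v\in\mathbb C^{d_\nu}$, all $|\lambda|\le R$ and all $C\in V_\nu$ of norm one.

By Lemma S4, there are $|\lambda|\le R$, $c>0$ and, along a subsequence, complex subspaces $F_\nu$ of dimension $f_\nu\ge cd_\nu$ on which $|(A_\nu-\lambda)v|\le\eta|v|$. By (S.8), the real bilinear map
$$V_\nu\times F_\nu\to\mathbb C^{d_\nu},\qquad(C,v)\mapsto Cv,$$
is nonzero whenever both arguments are nonzero. Lemma S5 gives
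$$2d_\nu-k_\nu\ge cd_\nu-1-\log_2(2d_\nu).$$
This contradicts $k_\nu\ge(2-o(1))d_\nu$. ∎
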